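# Beyond Cornfield's inequality: Sharp sensitivity bounds for pairwise comparisons under principal stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornfield's inequality says that a confounder can explain away an effect only if it is strongly associated with both group membership and the outcome. This article determines what becomes of that principle for pairwise comparison estimands. For the win odds we derive the sharp replacement, and its outcome condition almost disappears. A confounder whose levels have win odds exactly one against each other can produce at least three quarters of the largest spurious effect that its imbalance permits. It can produce all of it if only one arm is confounded, or if those win odds may reach $1+\sqrt2$. The proof rests on a new inequality for four independent random variables. We then characterize the contrasts that obey Cornfield's principle. The win odds does so exactly when the outcome has at most three categories. Finally, we show that a relative risk defined across arms restores the principle. We give closed-form bounds in terms of it, and conditions under which they are the exact identified set given the whole observed distribution, jointly over covariate levels.

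## 1 Introduction

Pairwise comparison estimands summarize a treatment effect by drawing one treated and one control outcome and recording which is better. They include the probabilistic index, its odds (the win odds; Brunner et al., 2021), and the U-statistic estimands of Mao (2018). Chen and Li (2026) defined them within principal strata (Frangakis and Rubin, 2002), calling them principal generalized causal effects (PGCEs), and identified them under principal ignorability (PI). Since PI cannot be checked, one asks how strong an unmeasured confounder must be to explain an estimated effect away. For a risk ratio, both of the confounder's relative risks must be at least as large as the observed one (Cornfield et al., 1959; Schlesselman, 1978). The sharp joint form of this statement (Ding and VanderWeele, 2016) underlies the E-value (VanderWeele and Ding, 2017).

Three lines of work bear on the corresponding question for pairwise comparisons: (i) sharp two-parameter bounds for means and odds ratios (Sjölander, 2024; Leppälä, 2026; Chen et al., 2026b); (ii) models that restrict only the odds of selection (He and Li, 2026; Park et al., 2026); and (iii) the proposal of Chen et al. (2026a), who posed the problem of Cornfield conditions and E-values for PGCEs. That proposal is our starting point. It measures the confounder–outcome association by a relative risk that compares the two arms and varies the confounders of both units at once.

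In this article, we first study the direct analogue of Cornfield's parameter: the win odds between two levels of the confounder within one arm. This is the estimand's own scale, and it is what a concordance statistic for a binary prognostic factor reports. We find the sharp inequality linking this parameter, the selection relative risk, the observed index and the true index. It is sharp at every true value between the observed one and the null. It also differs in kind from its classical counterpart. For example, an observed win odds of 2 in an observational study can be explained away among the exposed by a confounder with selection relative risk 1.5 and no association with the outcome on this scale.

The mechanism is the nontransitivity of the comparison of independent random variables. Earlier results treat three variables or a single cycle of comparisons (Trybuła, 1961, 1965; Usiskin, 1964; Suck, 2002). Principal stratification confounds both arms, and so leads to four variables forming two triangles with a common edge. The inequality that we prove for this configuration is, to our knowledge, new.

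We next turn to general contrasts. We show that Cornfield's principle survives only for comparisons of ratios of means. For contrasts of infinite rank, an unassociated confounder can create bias whatever the observed distributions are. This gives a reason for a cross-arm parameter like that of Chen et al. (2026a). We derive the exact bounds in their model, which agree with theirs in one of four components. Table 1 summarizes the comparison.

**Table 1.** Two-parameter sensitivity analyses.

| Method | Target | Outcome parameter | Result |
|---|---|---|---|
| Ding and VanderWeele (2016) | Risk ratio | Relative risk | Sharp bounding factor |
| Chen et al. (2026b) | Principal mean effects | Two relative risks | Identified set under mean-ratio restrictions |
| Chen et al. (2026a) | PGCE | Cross-arm relative risk | Termwise bounds |
| Section 3 | Win odds | Within-arm win odds | Sharp inequality, exact E-value |
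| Section 4 | PGCE | Within-arm and cross-arm | Characterization, exact identified sets |

Section 2 gives the setup. Section 3 treats the win odds, and Section 4 treats general contrasts. Section 5 gives numerical examples, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Notation and setup for principal stratification

Let $Z\in\{0,1\}$ be the treatment, and let $D(z)\in\{0,1\}$ and $Y(z)\in\mathcal Y$ be the potential intermediate and final outcomes. We observe $Z$, $D(Z)$, $Y(Z)$ and covariates $X$, which take values in a finite set $\mathcal X$. The principal stratum is $S=(D(1),D(0))$, and $e_s(x)=\mathbb P(S=s\mid X=x)$. Fix a target stratum $s$ with $e_s(x)>0$. In arm $z$, it shares its observed cell with one companion stratum $s_z'$, which differs from $s$ in $D(1-z)$. We write $\bar t=1-t$ and $t_+=\max(t,0)$.

**Assumption 1 (Treatment ignorability).** $Z\perp\{S,Y(0),Y(1)\}\mid X$, and $0<\mathbb P(Z=1\mid X)<1$.

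**Assumption 2 (Latent principal ignorability).** There is an unmeasured baseline variable $U$ such that $Y(z)\perp D(1-z)\mid D(z),X,U$ for $z=0,1$.

**Assumption 3 (Known cross-world odds ratio).** The function $\theta(x)=e_{11}(x)e_{00}(x)/\{e_{10}(x)e_{01}(x)\}\in[0,\infty]$ is known.

These assumptions follow Chen et al. (2026b). Assumptions 1 and 3 identify the principal scores, and hence the mixing weights $w_z=e_s/(e_s+e_{s_z'})$. Monotonicity corresponds to $\theta=\infty$.

A contrast is a measurable function $h:\mathcal Y\times\mathcal Y\to[0,1]$. For finite signed measures, write $h(F,G)=\iint h\,dF\,dG$. Fix covariate values $x_1$ and $x_2$ for the treated and the control unit. Except in Theorem 4(b), all restrictions are imposed at this pair, and we suppress it.

Let $F$ and $G$ be the observed outcome laws in the treated and control cells containing $s$. Let $F^u$ and $G^u$ be the laws of $Y(1)$ and $Y(0)$ in those cells given $U=u$. Let $F_1$ and $G_1$ be their laws in stratum $s$. The conditional PGCE and its value under PI are
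$$
\mu=h(F_1,G_1),\qquad m=h(F,G).
$$

We use two notions of sharpness. A value of $\mu$ is compatible *given $m$* if some distribution in the model has that value, together with the given $m$, $w_1$ and $w_0$. This is the notion appropriate to an E-value, which is computed from a reported estimate. A value is compatible *given the data* if the distribution also reproduces the entire observed law.

## 3 Sensitivity bounds on the win odds

### 3.1 Sensitivity parameters

In this section $\mathcal Y=\mathbb R$ and $h(y,y')=1(y>y')+\frac12 1(y=y')$. Thus $\mu$ is the probabilistic index, $\mu/\bar\mu$ is the win odds, and the null value is $\mu=1/2$.

As in Ding and VanderWeele (2016) and equation (1) of Chen et al. (2026a), the selection relative risk is bounded by $\Gamma_z\in[1,\infty]$:
$$
\mathbb P(U\in\cdot\mid S=s_z',X)\ \ge\ \Gamma_z^{-1}\,\mathbb P(U\in\cdot\mid S=s,X).\tag{1}
$$
The win odds between two levels of $U$ in arm $z$ is bounded by $R_z\in[1,\infty]$. With $\rho_z=R_z/(1+R_z)\in[1/2,1]$, this means
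$$
h(F^u,F^{u'})\le\rho_1,\qquad h(G^u,G^{u'})\le\rho_0\tag{2}
$$
for almost all pairs $(u,u')$ in the respective cell. The selection parameters enter only through
$$
p=w_1+\bar w_1/\Gamma_1,\qquad q=w_0+\bar w_0/\Gamma_0 .
$$

**Lemma 1.** Under Assumptions 1–3 and (1), there are laws $F_0$ and $G_0$ such that
$$
F=pF_1+\bar pF_0,\qquad G=qG_1+\bar qG_0.\tag{3}
$$
Here $F_1,F_0$ are mixtures of the $F^u$, and $G_1,G_0$ are mixtures of the $G^u$. The mixing laws are absolutely continuous with respect to the law of $U$ in the cell.

Conversely, every decomposition (3) arises from a distribution that satisfies Assumptions 1–3 and (1) and reproduces the observed data. In it, $U$ takes at most three values, $F^u\in\{F_1,F_0\}$ and $G^u\in\{G_1,G_0\}$.

Lemma 1 holds on any outcome space. Since $h$ is bilinear, (2) passes to mixtures, and the problem becomes one about four laws. The next result is the key step.

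**Lemma 2.** Let $F_1,F_0,G_1,G_0$ be laws on $\mathbb R$, and let $\rho_1,\rho_0\in[1/2,1]$. If $h(F_0,F_1)\le\rho_1$ and $h(G_1,G_0)\le\rho_0$, then
$$
h(G_1,F_1)\left\{1-\frac{h(G_0,F_1)}{\rho_1}-\frac{h(G_1,F_0)}{\rho_0}\right\}\le\rho_1\rho_0 .
$$

Lemma 2 cannot be obtained by treating the two triangles separately. When $\rho_1=\rho_0=h(G_1,F_1)=1/2$, either one of $h(G_0,F_1)$ and $h(G_1,F_0)$ can vanish. The lemma shows that their sum is at least $1/4$.

### 3.2 General bounds

Define
$$
\kappa=\min(p\bar q\rho_1,\ \bar pq\rho_0),\qquad
\Psi(\ell)=pq\,\ell+\kappa\left(1-\frac{\rho_1\rho_0}{\ell}\right)_+,\qquad\Psi(0)=0 .
$$

**Theorem 1.** Under Assumptions 1–3, (1) and (2),
$$
1-m\ge\Psi(1-\mu)\qquad\text{and}\qquad m\ge\Psi(\mu).\tag{4}
$$
Conversely, a value $\mu$ with $1/2\le\mu\le m$ is compatible given $m$ whenever it satisfies the first inequality. A value with $m\le\mu\le1/2$ is compatible given $m$ whenever it satisfies the second. A confounder with three levels and an outcome with eight values suffice.

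Put $c=1-m-\kappa$. Solving the first inequality gives
$$
\mu\ \ge\ L=1-\min\left\{\frac{1-m}{pq},\ \frac{c+\sqrt{c^2+4pq\kappa\rho_1\rho_0}}{2pq}\right\}.
$$
For $m>1/2$, the compatible values between the null and the estimate are therefore exactly $[\max(L,1/2),\,m]$.

### 3.3 Bounds under monotonicity

Under monotonicity, the always-survivors occupy their control cell alone, so $q=1$. For the never-takers, $p=1$. In these cases both ends of the identified set are explicit.

**Corollary 1.** Suppose $p=1$. Under the conditions of Theorem 1, $\mu\in[0,1]$ is compatible given $m$ if and only if
$$
q\mu+\bar q\left(1-\frac{\rho_0}{\mu}\right)_+\ \le\ m\ \le\ 1-q\bar\mu-\bar q\left(1-\frac{\rho_0}{\bar\mu}\right)_+ .
$$
If $q=1$, the same holds with $(p,\rho_1)$ in place of $(q,\rho_0)$.

Only three laws are involved here, so Corollary 1 can also be read off from Trybuła (1961). It applies as well to the effect among the exposed in an ordinary observational study. There the target group is the exposed, $Y(0)\perp Z\mid X,U$, and the proof of Lemma 1 gives $p=1$ and $q=1/\Gamma_0$.

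### 3.4 Cornfield connection

We measure the observed effect by the net benefit $2m-1$.

**Theorem 2.** Suppose $m>1/2$. Under Assumptions 1–3, (1) and (2), the null $\mu=1/2$ is compatible given $m$ if and only if
$$
2m-1\ \le\ 1-pq-2\kappa\,(1-2\rho_1\rho_0)_+ .\tag{5}
$$
With no restriction on the outcome association, the right side is $1-pq$. Moreover:

(a) If $R_1=R_0=1$, the right side equals $1-pq-\frac12\min(p\bar q,\bar pq)$. This is at least $\frac34(1-pq)$, and the constant $3/4$ is the best possible.

(b) If $p=1$ or $q=1$, the right side equals $1-pq$ for all $R_1,R_0\ge1$.

(c) If $p,q<1$, the right side equals $1-pq$ exactly when $\rho_1\rho_0\ge1/2$. For $R_1=R_0=R$, this means $R\ge1+\sqrt2$.

For a risk ratio, the outcome association needed to explain an effect away grows without bound with the effect. For the win odds it never exceeds $1+\sqrt2$, and over at least three quarters of the explainable range no association is needed at all.

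The exact *E-value on the win scale* is the least $E$ for which (5) holds with $\Gamma_1=\Gamma_0=R_1=R_0=E$. For the effect among the exposed, with observed win odds $\mathrm{WO}=m/\bar m$, it is
$$
E=(\mathrm{WO}+1)/2.\tag{6}
$$

The classical form does hold for a narrower null hypothesis. If $p=1$ and $F_1=G_1$, then (3) gives
$$
2m-1=\bar q\,\{2h(G_1,G_0)-1\}\le\bar q\,(2\rho_0-1),\tag{7}
$$
and binary outcomes attain equality. Evidence that treatment changes the outcome distribution can thus be far more robust than evidence that treatment wins.

The confounders that attain (5) change the spread of the outcome. One might hope to recover the classical form by allowing only monotone risk factors. This helps only in part.

**Proposition 1.** Suppose in addition that the laws $F^u$ are totally ordered by stochastic dominance, and likewise the $G^u$. Then
$$
|m-\mu|\le\bar p\sqrt{2\rho_1-1}+\bar q\sqrt{2\rho_0-1}.
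$$
Equality is attained when $p=1$, $\mu=1/2$ and $2\rho_0-1\le1/4$.

With one confounded arm, the resulting outcome condition is $2\rho_0-1\ge(2m-1)^2/4$. It is quadratic in the effect, whereas the condition implied by (7) is linear.

## 4 Extension to general contrasts

### 4.1 Contrasts that obey Cornfield's principle

Call $h$ *antisymmetric* if $h(y,y')+h(y',y)=1$. This covers hierarchical and partially ordered comparisons, with ties split evenly. Call $U$ *unassociated with the outcome* if (2) holds with $\rho_1=\rho_0=1/2$.

We say that $h$ *obeys Cornfield's principle* if, under Assumptions 1–3, such a $U$ always leaves $\mu-1/2$ with the same sign (positive, zero or negative) as $m-1/2$. We say that $h$ has *infinite rank* at $(F,G)$ if the bilinear form $(a,b)\mapsto h(aF,bG)$ on bounded measurable functions has infinite rank.

**Theorem 3.** Let $h$ be antisymmetric and nonconstant.

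(a) The contrast obeys Cornfield's principle if and only if
$$
2h(y,y')-1=a(y)b(y')-a(y')b(y)
$$
for bounded measurable $a,b$ such that no law on $\mathcal Y$ gives both of them mean zero.

(b) Suppose $h$ has infinite rank at the observed $(F,G)$, and $p,q<1$. Then, with $U$ unassociated with the outcome, every $\mu$ in a neighborhood of $m$ is compatible given the data. This remains true if (1) is imposed in both directions.

A contrast as in (a) compares the directions of the two mean vectors $(\mathbb Ea,\mathbb Eb)$, so it compares ratios of means. The algebra behind (a) is that of transitive skew-symmetric utility (Chew, 1983; Fishburn, 1983); see also Lumley and Gillen (2016).

A difference in means has $b=1$. The win odds on $\{0,1,2\}$ has $a(y)=1(y\ge1)$ and $b(y)=1(y\le1)$. With four categories it fails, as Example 1 below shows. It has infinite rank whenever the supports of $F$ and $G$ share infinitely many points. By (b), the failure is therefore not confined to unusual observed distributions.

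### 4.2 Bounds under a cross-arm relative risk

Now let $h$ be any contrast. Following Chen et al. (2026a), replace (2) by
$$
\operatorname*{ess\,sup}_{u,u'}h(F^u,G^{u'})\le K\operatorname*{ess\,inf}_{u,u'}h(F^u,G^{u'}),\qquad 1\le K<\infty .\tag{8}
$$

To treat all covariate levels together, write $F^{(x)}$ and $G^{(x)}$ for the observed cell laws at $X=x$. We say that the *scores are independent* if both of the following hold for each $x$:

- The functions $1$ and $h(\cdot,G^{(x')})$, $x'\in\mathcal X$, are linearly independent in $L^2(F^{(x)})$.
- The functions $1$ and $h(F^{(x')},\cdot)$, $x'\in\mathcal X$, are linearly independent in $L^2(G^{(x)})$.

For example, this holds for the probabilistic index if the outcomes in each arm are normal with a common variance and distinct means across covariate levels.

**Theorem 4.** Under Assumptions 1–3, (1) and (8),
$$
\max\left\{\frac{m}{pq+(1-pq)K},\ 1-\frac{1-m}{pq}\right\}\le\mu\le\min\left\{1,\ \frac{m}{pq+(1-pq)/K}\right\}.\tag{9}
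$$

(a) For the probabilistic index, (9) is the identified set given $m$.

(b) Suppose $h$ has infinite rank at every pair $(F^{(x_1)},G^{(x_2)})$, and the scores are independent. Then there is $K_0>1$, depending only on $h$ and these laws, with the following property. If (8) is imposed at all pairs with $K(x_1,x_2)\le K_0$, the identified set of the array $\{\mu(x_1,x_2)\}$ given the data is the product of the intervals (9).

(c) For the probabilistic index, suppose that $F$ and $G$ restricted to some interval equal $\alpha H$ and $\beta H$, where $H$ is an atomless law. Then every $\mu$ in (9) with $|\mu-m|\le\alpha\beta(1-pq)/2$ is compatible given the data. In particular, if $F=G$ is atomless, (9) is the identified set given the data for all $K\le2$.

The interval (9) shrinks to $\{m\}$ as $K\to1$, so an outcome condition is restored. Under (b), the marginal PGCE has as its exact identified set the average of the intervals (9), with weights $\mathbb P(X=x_1\mid S=s)\,\mathbb P(X=x_2\mid S=s)$. This is not automatic, because one decomposition of $F^{(x_1)}$ must be least favorable against every $G^{(x_2)}$ at once.

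The expression $m/\{pq+(1-pq)/K\}$ equals the first upper component in Theorem 3 of Chen et al. (2026a). Their other three components use the reverse selection ratio, the relative risk of $1-h$, or both, and (1) and (8) bound neither. Chen et al. (2026b) address the analogous points for means.

## 5 Numerical examples

**Example 1 (one confounded arm).** Let the outcome take the values $1,\dots,4$, and let every treated outcome equal 3. The control outcome is 1 or 4 with equal probability if $U=1$, and it is 2 if $U=0$. The win odds between the levels of $U$ is one in each arm. Let $U=1$ for all exposed units and for two thirds of the unexposed, so that $\Gamma_0=1.5$. The true win odds among the exposed is 1, while the observed win odds is 2.

Table 2 compares E-values for the effect among the exposed. Inserting the win odds into the usual risk-ratio formula greatly overstates robustness.

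**Table 2.** E-values for an observed win odds.

| WO | $\mathrm{WO}+\sqrt{\mathrm{WO}(\mathrm{WO}-1)}$ | Null $F_1=G_1$, by (7) | Null $\mu=1/2$, ordered $U$, by Proposition 1 | Null $\mu=1/2$, by (6) |
|---|---|---|---|---|
| 1.25 | 1.81 | 1.72 | 1.22 | 1.13 |
| 1.50 | 2.37 | 2.18 | 1.35 | 1.25 |
| 2.00 | 3.41 | 3.00 | 1.56 | 1.50 |

**Example 2 (compliers).** Let $w_1=w_0=1/2$ and $\Gamma_1=\Gamma_0=2$, so that $p=q=3/4$. By (5), the largest observed win odds that can be explained away is 2.05 if $R_1=R_0=1$. It is 2.39 if $R_1=R_0=2$, and 2.56 with no outcome restriction.

In the cross-arm model, take $K=2$ and $F=G$ atomless. By Theorem 4(c), the identified set is $[8/23,\,16/25]\approx[0.348,\,0.640]$. With the selection relative risk read as in (1), the lower bound of Chen et al. (2026a) is $30/79\approx0.380$, which excludes compatible values.

## 6 Discussions

For the win odds, showing that a suspected confounder has little concordance with the outcome gives almost no protection against bias. A sensitivity analysis based on the reported estimate should rely on the selection parameter, on a cross-arm parameter such as (8), or on explicit assumptions about how the confounder changes the outcome distribution.

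Several questions remain open. Theorem 1 is sharp given $m$, and the full observed laws can narrow its bounds. When both cells are mixed, its bounds are valid everywhere, but we have proved sharpness only between the estimate and the null. All our bounds remain valid if (1) is imposed in both directions, but they need not remain sharp. Finally, the threshold $K_0$ in Theorem 4(b) is not explicit, and we have no closed form given the data beyond the ranges in (b) and (c).

## Supplementary Materials

### S1 Proof of Lemma 1

Let $P$ and $P'$ be the laws of $U$ in strata $s$ and $s_1'$. By (1), the law of $U$ in the cell satisfies $M=w_1P+\bar w_1P'\ge pP$. Hence $M=pP+\bar pN$ for a law $N\ll M$; take $N=P$ if $p=1$. Assumptions 1 and 2 give $F=\int F^u\,dM$ and $F_1=\int F^u\,dP$. Put $F_0=\int F^u\,dN$. The control arm is treated in the same way.

For the converse, draw $X$, then draw $S$ from the principal scores, and draw $Z$ from its observed law given $X$, independently of everything else. Let $U=(U_1,U_0)\in\{0,1\}^2$. Set $U_z=1$, except in stratum $s_z'$, where $U_z=1$ with probability $1/\Gamma_z$. Then $U\ne(0,0)$, and (1) holds.

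In the treated cell containing $s$, draw $Y(1)$ from $F_{U_1}$. In the control cell containing $s$, draw $Y(0)$ from $G_{U_0}$. In the other two cells, draw the outcome from its observed law, regardless of $S$ and $U$. Assumptions 1–3 hold. The probabilities of $U_1=1$ and $U_0=1$ in the two target cells are $p$ and $q$, so (3) shows that the observed law is reproduced. The construction is carried out separately at each covariate level. ∎

### S2 Proof of Lemma 2

*Removing ties.* Let $H$ be the average of the four distribution functions. Replace each draw $V$ by
$$
H(V-)+\xi\{H(V)-H(V-)\},
$$
where $\xi$ is an independent uniform variable. This maps the average law to the uniform law, so all four new laws are atomless. It preserves strict comparisons almost surely, and it breaks ties evenly. All values of $h$ are therefore unchanged, and we may assume that the laws are atomless.

*A planar region.* Let
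$$
\mathcal D=\{(\sigma,\tau)\in(0,1)^2:\ F_1^{-1}(\sigma)<G_1^{-1}(1-\tau)\}.
$$
This set is decreasing in both coordinates and has area $h(G_1,F_1)$. Call $(a,b)$ a *boundary point* if $\mathcal D$ contains $(0,a)\times(0,b)$ and does not meet $(a,\infty)\times(b,\infty)$. By the definition of quantiles, $(F_1(v),1-G_1(v))$ is a boundary point for every real $v$.

Divide the first coordinate by $\rho_1$ and the second by $\rho_0$. Now $\mathcal D\subset[0,2]^2$, and its area is $\lambda=h(G_1,F_1)/(\rho_1\rho_0)$. Drawing $v$ from $F_0$ and from $G_0$ gives random boundary points $(a,b)$ and $(a',b')$, respectively, with
$$
\mathbb Ea\le1,\quad\mathbb Eb=\frac{h(G_1,F_0)}{\rho_0},\qquad
\mathbb Eb'\le1,\quad\mathbb Ea'=\frac{h(G_0,F_1)}{\rho_1}.
$$
Put $\zeta=\mathbb Eb+\mathbb Ea'$. We must show that $\lambda(1-\zeta)\le1$, so we may assume $\lambda>1$ and $\zeta<1$.

*A pointwise bound.* Let $\delta$ be the area of $[0,1]^2\setminus\mathcal D$, and let $e(a)$ be the area of $\mathcal D\cap\{\sigma>a\}$. The function $e$ is nonincreasing and convex on $[0,\infty)$, because the vertical sections of $\mathcal D$ shrink as $\sigma$ grows. We claim that every boundary point in $[0,2]^2$ satisfies
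$$
e(a)\le\min(2,\ \lambda+2\delta)\,b.\tag{S1}
$$
Clearly $e(a)\le(2-a)b\le2b$. If $a\ge1$, then $e(a)\le b\le\lambda b$. If $b\ge1$, then $e(a)\le\lambda\le\lambda b$.

It remains to treat $a,b<1$. In this case $\delta\ge(1-a)(1-b)$. If $b\le1/2$, then $\lambda>1$ gives
$$
e(a)-\lambda b\le(1-a)b\le2(1-a)(1-b)b\le2\delta b .
$$
If $b>1/2$, use $\lambda\ge ab+e(a)$ and $ab\ge a(1-b)$:
$$
e(a)-\lambda b\le e(a)(1-b)-ab^2\le b\{(2-a)(1-b)-ab\}\le2(1-a)(1-b)b\le2\delta b .
$$
This proves (S1).

*Conclusion.* Let $e'(b)$ be the area of $\mathcal D\cap\{\tau>b\}$. It has the same properties as $e$, with the coordinates exchanged. The unit square and the half-planes $\{\sigma>1\}$ and $\{\tau>1\}$ cover $\mathcal D$. Jensen's inequality and (S1) therefore give
$$
\lambda\le1-\delta+e(1)+e'(1)\le1-\delta+\mathbb Ee(a)+\mathbb Ee'(b')\le1-\delta+\min(2,\lambda+2\delta)\,\zeta .
$$
If $\zeta\le1/2$, this yields $\lambda\le1+\lambda\zeta$. If $\zeta>1/2$, it yields $\lambda(1-\zeta)\le(1+2\zeta)(1-\zeta)\le1$. ∎

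### S3 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Validity in Theorem 1.* Put $\ell=1-\mu=h(G_1,F_1)$. By Lemma 1 and (2), the hypotheses of Lemma 2 hold. Expanding $1-m=h(G,F)$ by (3) and dropping the term in $h(G_0,F_0)$ gives
$$
1-m\ge pq\ell+p\bar q\,h(G_0,F_1)+\bar pq\,h(G_1,F_0)
\ge pq\ell+\kappa\left\{\frac{h(G_0,F_1)}{\rho_1}+\frac{h(G_1,F_0)}{\rho_0}\right\}\ge\Psi(\ell).
$$
The reflection $y\mapsto-y$ preserves the model and replaces $(\mu,m)$ by $(\bar\mu,\bar m)$. It gives the second inequality, and it reduces the second converse statement to the first.

*Attainment in Theorem 1.* Exchanging the arms and then reflecting preserves $\mu$ and $m$, and it swaps $(p,\rho_1)$ with $(q,\rho_0)$. We may therefore assume $\kappa=p\bar q\rho_1$.

Let $\ell\le\rho_1$, which includes every $\ell\le1/2$, and put $t=\ell/\rho_1$. If $t<\rho_0$, set $u=(\rho_0-t)/(1-t)$ and $v=0$. Otherwise set $u=0$ and $v=1-\rho_0/t$. Define four laws by the following masses.

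| Outcome | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $F_1$ | | | | $\rho_1$ | | | | $1-\rho_1$ |
| $F_0$ | | | | | | | $1$ | |
| $G_1$ | | $1-t$ | | | $t$ | | | |
| $G_0$ | $u$ | | $1-u-v$ | | | $v$ | | |

Then $h(F_0,F_1)=\rho_1$ and $h(G_1,G_0)=u+(1-u-v)t=\rho_0$. Since $\rho_z\ge1/2$, (2) holds for both orders of each pair. Also
$$
h(G_1,F_1)=\ell,\qquad h(G_0,F_1)=\rho_1v,\qquad h(G_1,F_0)=h(G_0,F_0)=0 .
$$
Hence $1-m=pq\ell+\kappa v=\Psi(\ell)$.

Now replace $F_0$ by $\bar\epsilon F_0+\epsilon F_1$ and $G_0$ by $\bar\epsilon G_0+\epsilon G_1$. This preserves (2) and $\mu$. As $\epsilon$ goes from 0 to 1, the value $1-m$ moves continuously from $\Psi(\ell)$ to $\ell$. Lemma 1 realizes each of these decompositions, which proves Theorem 1. ∎

*Corollary 1.* When $p=1$, the law $F_0$ has weight zero. Apply Lemma 2 with $\rho_1=1$ and with $F_0$ a point mass tending to $+\infty$. This gives $h(G_0,F_1)\ge(1-\rho_0/\ell)_+$, which is the stated upper bound on $m$. The construction above with $\rho_1=1$ attains it for every $\ell\in[0,1]$. Reflection gives the lower bound, and mixing gives all intermediate values. ∎

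*Theorem 2.* Inequality (5) is $1-m\ge\Psi(1/2)$, so the equivalence follows from Theorem 1. For (a), substitute $\rho_1=\rho_0=1/2$ and use
$$
1-pq=p\bar q+\bar pq+\bar p\bar q\ge2\min(p\bar q,\bar pq).
$$
The ratio of the two sides tends to one as $p=q\to1$, so $3/4$ cannot be improved. In (b), $\kappa=0$. In (c), $\kappa>0$, and $\{R/(1+R)\}^2\ge1/2$ is equivalent to $R\ge1+\sqrt2$. ∎

### S4 Proof of Proposition 1

Let $H\ge H'$ be distribution functions with $h(H',H)\le\rho$. The removal of ties in S2 preserves stochastic order and does not decrease $\sup|H-H'|$, so we may take them to be continuous. For any $y_0$,
$$
\rho-\tfrac12\ge\int(H-H')\,dH\ge\int_{y\le y_0}\{H(y)-H'(y_0)\}_+\,dH(y)=\tfrac12\{H(y_0)-H'(y_0)\}^2 .
$$
Thus the laws $F^u$, and hence their mixtures, are within $\sqrt{2\rho_1-1}$ of each other in Kolmogorov distance. The same holds for the $G^u$ with $\rho_0$. Now
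$$
m-\mu=\bar p\,h(F_0-F_1,G)+\bar q\,h(F_1,G_0-G_1).
$$
Each of the two values of $h$ is bounded in absolute value by the corresponding Kolmogorov distance. This proves the inequality.

For equality, put $d=\sqrt{2\rho_0-1}\le1/2$. Let $F$ be the point mass at $2/3$, and let $G_1$ be uniform on $(-1,0)\cup(1,2)$. Obtain $G_0$ from $G_1$ by moving the mass on $(1,1+2d)$ to the point $1/3$. These two laws are stochastically ordered, and $h(G_1,G_0)=1/2+d^2/2=\rho_0$. Also $\mu=1/2$ and $m=1/2+\bar qd$. ∎

### S5 A perturbation lemma

A *perturbation* of a law $F$ is a signed measure $aF$, where $a$ is bounded and has mean zero. Its *size* is $\sup|a|$. Perturbations $\xi$ of $F$ and $\eta$ of $G$, of size at most one, give a decomposition (3) with
$$
F_1=F+\bar p\xi,\quad F_0=F-p\xi,\qquad G_1=G+\bar q\eta,\quad G_0=G-q\eta.\tag{S2}
$$
Write $A=h(\xi,G)$, $B=h(F,\eta)$ and $C=h(\xi,\eta)$. Then
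$$
\mu=m+\bar pA+\bar qB+\bar p\bar qC.\tag{S3}
$$
If $(A,B,C)=(q\Delta,p\Delta,\Delta)$, direct expansion gives
$$
h(F_1,G_1)=m+(1-pq)\Delta,\qquad h(F_1,G_0)=h(F_0,G_1)=h(F_0,G_0)=m-pq\Delta.\tag{S4}
$$

**Lemma S1.** Consider finitely many laws $F^{(x)}$ and $G^{(x')}$, and suppose $h$ has infinite rank at every pair $j=(x,x')$. For perturbations $\xi_x$ and $\eta_{x'}$, define $A_j,B_j,C_j$ as above. There is $\epsilon>0$ such that perturbations of size at most one can realize:

(i) any array with $A_j=B_j=0$ and $|C_j|\le\epsilon$, while also satisfying $h(\xi_x,F^{(x)})=h(\eta_{x'},G^{(x')})=0$;

(ii) if the scores are independent, any array with $|A_j|,|B_j|,|C_j|\le\epsilon$.

*Proof.* In case (ii), independence of the scores provides dual bases. That is, for each $j=(x,x')$ there are perturbations $u_j$ of $F^{(x)}$ and $v_j$ of $G^{(x')}$ such that, for all levels $k$,
$$
h(u_j,G^{(k)})=1(k=x'),\qquad h(F^{(k)},v_j)=1(k=x).
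$$
In case (i), put $u_j=v_j=0$.

Go through the pairs $j=(x,x')$ in any order. Choose perturbations $\alpha_j$ of $F^{(x)}$ and $\beta_j$ of $G^{(x')}$ with $h(\alpha_j,\beta_j)=1$, subject to the following conditions:

- $h(\alpha_j,\cdot)$ vanishes on $F^{(x)}$, on all $G^{(k)}$, on all $v_i$, and on all earlier $\beta_i$.
- $h(\cdot,\beta_j)$ vanishes on all $F^{(k)}$, on all $u_i$, and on all earlier $\alpha_i$. Also $h(\beta_j,G^{(x')})=0$.

These conditions define two subspaces of finite codimension. A bilinear form that vanishes on the product of two such subspaces has finite rank, so the choice is possible. Now set
$$
\xi_x=\sum_{j=(x,\cdot)}(A_ju_j+\gamma_j\alpha_j),\qquad
\eta_{x'}=\sum_{j=(\cdot,x')}(B_jv_j+\gamma_j'\beta_j).
$$
These have the prescribed $A_j$ and $B_j$. Moreover $h(\xi_x,\eta_{x'})=Q_j+\gamma_j\gamma_j'$, where $Q_j$ is a fixed bilinear function of the arrays $A$ and $B$. Take $\gamma_j=|C_j-Q_j|^{1/2}$ and $\gamma_j'=\operatorname{sign}(C_j-Q_j)\gamma_j$. All coefficients tend to zero with $\epsilon$, so the sizes are at most one when $\epsilon$ is small. ∎

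The probabilistic index has infinite rank if the supports of $F$ and $G$ share infinitely many points. Indeed, for each $n$ there are then disjoint intervals $J_1<I_1<\dots<J_n<I_n$ with $G(J_i)>0$ and $F(I_i)>0$. The matrix $h(1_{I_i}F,1_{J_k}G)$ is triangular with positive diagonal.

### S6 Proof of Theorem 3

Put $\phi=2h-1$, so that $\phi(y,y')=-\phi(y',y)$.

*(a), sufficiency.* Let $v(H)=(\int a\,dH,\int b\,dH)$, which is never zero. Then $\phi(H,H')=\det\{v(H),v(H')\}$. If $U$ is unassociated with the outcome, almost all vectors $v(F^u)$ lie on one line through the origin. They lie on one ray, since otherwise some mixture would have $v=0$. Thus $v(F_1)$ is a positive multiple of $v(F)$. Likewise $v(G_1)$ is a positive multiple of $v(G)$. Hence $\phi(F_1,G_1)$ and $\phi(F,G)$ have the same sign.

*(a), necessity.* Apply the converse in Lemma 1 with $p<1$ and $G_1=G_0=G$. It shows that Cornfield's principle implies
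$$
\phi(F_1,F_0)=\phi(F_1,G)=0\ \Longrightarrow\ \phi(F_0,G)=0.\tag{S5}
$$

Suppose the matrix of $\phi$ on some four points is nonsingular. Let $F_1$ be uniform on those points. The signed measures $\xi$ on them with $\phi(F_1,\xi)=0$ form a three-dimensional space containing $F_1$. A nondegenerate skew form on $\mathbb R^4$ cannot vanish on a three-dimensional subspace. So this space contains $\xi,\xi'$ with $\phi(\xi,\xi')\ne0$. Subtracting multiples of $F_1$, we may give both total mass zero. For small $\epsilon>0$, the laws $F_0=F_1+\epsilon\xi$ and $G=F_1+\epsilon\xi'$ then violate (S5).

Therefore the Pfaffian of $\phi$ vanishes on every four points. Choose $y_1,y_2$ with $\phi(y_1,y_2)\ne0$. Then
$$
\phi(y_1,y_2)\phi(y,y')=\phi(y_1,y)\phi(y_2,y')-\phi(y_1,y')\phi(y_2,y),
$$
which is the required representation. If some law $F_1$ gave both $a$ and $b$ mean zero, the point masses at $y_1$ and $y_2$ would violate (S5).

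*(b).* Apply Lemma S1(i) to the single pair $(F,G)$, and use (S2). Antisymmetry gives $\phi(F_1,F_0)=\phi(\xi,F)=0$, and likewise $\phi(G_1,G_0)=0$. By (S3), $\mu=m+\bar p\bar qC$, where $C$ is any sufficiently small number. Lemma 1 completes the proof under (1).

For the two-directional restriction, modify the construction in S1 as follows. Let $U_1$ and $U_0$ be independent given $S$. Let $U_z=1$ with probability $1/2$, except in stratum $s_z'$, where the probability is slightly smaller. Since $p,q<1$ implies $\Gamma_z>1$ and $w_z<1$, (1) holds in both directions, and the cell probabilities $p',q'$ of $U_1=1$ and $U_0=1$ are below $1/2$. Using (S2) with $p',q'$ gives $\mu=m+(1/2-p')(1/2-q')C$. ∎

### S7 Proof of Theorem 4

If $pq=1$, then $\mu=m$ and we take $\Delta=0$ below. Otherwise Lemma 1 gives
$$
m=pq\mu+(1-pq)\nu,
$$
where $\nu$ is a weighted average of $h(F_1,G_0)$, $h(F_0,G_1)$ and $h(F_0,G_0)$. By (8),
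$$
\mu,\nu\in[0,1],\qquad\mu/K\le\nu\le K\mu.\tag{S6}
$$
After eliminating $\nu$, these conditions are equivalent to (9).

Conversely, take $\mu$ in (9) and the corresponding $\nu$. By Lemma 1 and (S6), it suffices to find four laws with $h(F_1,G_1)=\mu$ and with the other three cross-arm values equal to $\nu$. Put
$$
\Delta=\mu-\nu=\frac{\mu-m}{1-pq}.
$$
By (S6), $|\Delta|\le1-1/K$.

*(a).* Let $F_0$ put mass $1-\nu$ at 0 and mass $\nu$ at 4. Let $F_1$ put masses $1-\max(\mu,\nu)$, $|\mu-\nu|$ and $\min(\mu,\nu)$ at 0, 2 and 4. If $\mu\ge\nu$, let $G_1$ and $G_0$ be the point masses at 1 and 3. Otherwise exchange these two point masses. The four cross-arm values are as required.

*(b).* Choose $K_0>1$ with $1-1/K_0\le\epsilon$, where $\epsilon$ comes from Lemma S1. Take any array of values in the intervals (9), with corresponding $\Delta_j$. Lemma S1(ii) realizes
$$
(A_j,B_j,C_j)=\bigl(q(x_2)\Delta_j,\ p(x_1)\Delta_j,\ \Delta_j\bigr)
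$$
at all pairs $j=(x_1,x_2)$ at once. By (S4), the decompositions (S2) have the required values at every pair.

*(c).* First let $F=G$ be uniform on $(0,1)$, and suppose $p,q<1$. Let $F_1$ be uniform on the interval of length $p$ starting at $\bar p(1+q)/2$. Let $G_1$ be uniform on the interval of length $q$ starting at $\bar p\bar q/2$. Let $F_0$ and $G_0$ be uniform on the complements.

The two intervals have centers $(1+\bar pq)/2$ and $(1-p\bar q)/2$. The top of the second overlaps the bottom of the first in length $pq$. Therefore
$$
h(F_1,G)=\frac{1+\bar pq}2,\qquad h(F,G_1)=\frac{1+p\bar q}2,\qquad h(F_1,G_1)=1-\frac{pq}2 .
$$
With $\xi=F_1-F_0$ and $\eta=G_1-G_0$, equations (S2) and (S3) give $(A,B,C)=(q,p,1)/2$. This is (S4) with $\Delta=1/2$. If $p=1$ or $q=1$, the same intervals give the values in (S4) for the laws of positive weight, which is all that is needed. Reflection gives $\Delta=-1/2$.

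In general, take a subinterval with $H$-mass $r\in(0,1]$. Carry out this construction on it through the probability integral transform, and leave the laws unchanged elsewhere. An outcome outside the subinterval compares in the same way with every point inside it, and the perturbations have total mass zero. Hence $A$, $B$ and $C$ are all multiplied by $r^2\alpha\beta$. This realizes every $\Delta$ with $|\Delta|\le\alpha\beta/2$.

Finally, if $F=G$ is atomless, we may take $\alpha=\beta=1$. For $K\le2$, every $\mu$ in (9) has $|\Delta|\le1-1/K\le1/2$. ∎
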